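# The exact Sobolev smoothness of a one-parametric class of merit functions for symmetric cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Kanzow–Kleinmichel merit functions $\psi_\tau$, $0<\tau<4$, include the Fischer–Burmeister merit function and are known to have a Lipschitz gradient on every symmetric cone. We determine how much smoother they are. For an irreducible symmetric cone of dimension $n$ and rank $r$, put $\nu=2n/r$. For $1\le p<\infty$, we prove that $\psi_\tau\in W^{s,p}_{\rm loc}$ if and only if $s<2+\nu/p$. Thus, on the second-order cone in $\mathbb R^n$ with $n\ge3$, it has exactly $n+1$ locally integrable weak derivatives. We also determine the worst-case $L^p$ norm of every derivative of order $k\ge 3$ under Gaussian perturbation, up to a factor $C_\tau^k$ that is independent of the cone. Finally, for products of second-order cones, we show that a point which is stationary for sufficiently many values of $\tau$ solves the complementarity problem. This needs no monotonicity, but it requires that the sum of the two transposed Jacobians annihilate no nonzero vector of the cone.

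**Keywords** Second-order cone · Symmetric cone · Complementarity · Merit function · Sobolev regularity

## 1 Introduction

Let $V$ be an $n$-dimensional Euclidean Jordan algebra with product $\circ$ and cone of squares $\mathcal K$. Given continuously differentiable mappings $F,G:\mathbb R^n\to V$, the *symmetric cone complementarity problem* asks for $\zeta\in\mathbb R^n$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

When $\mathcal K$ is a product of cones $\mathcal K^m=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}:\|x_2\|\le x_1\}$, this is the second-order cone complementarity problem (SOCCP).

For $0<\tau<4$, define

$$\phi_\tau(x,y):=\big[(x-y)^2+\tau(x\circ y)\big]^{1/2}-(x+y),\qquad \psi_\tau:=\tfrac12\|\phi_\tau\|^2. \tag{2}$$

The solutions of (1) are the zeros of

$$f_\tau(\zeta):=\psi_\tau(F(\zeta),G(\zeta)),$$

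see [5, 14]. The scalar class is due to Kanzow and Kleinmichel [12], and $\tau=2$ gives the Fischer–Burmeister (FB) merit function.

Extending the work of Chen and Tseng [8] on the FB case, Chen and Pan [5] proved that $\psi_\tau$ is continuously differentiable for second-order cones. They also proved that stationary points of $f_\tau$ solve the SOCCP when $\nabla F$ and $-\nabla G$ are column monotone. The FB gradient is Lipschitz for semidefinite cones [16], and it is Lipschitz and semismooth for second-order cones [7]. Lipschitz continuity of $\nabla\psi_\tau$ was obtained in [6] for second-order cones and in [14] for all symmetric cones. For the FB function, the stationary point theorem was extended in [13] to symmetric cones and to the Cartesian $P_0$-property.

These results give two bounded weak derivatives, and we know of no earlier result of higher order on these cones. One cannot hope for $C^2$, because $\psi_\tau$ is positively homogeneous of degree two and is not a polynomial. We show that $\psi_\tau$ nevertheless has further weak derivatives, whose number grows with the size of the cone. For a simple algebra of rank $r$, the governing quantity is

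$$\nu:=2n/r.$$

It equals $2$ for $\mathbb R_+$, $n$ for $\mathcal K^n$ with $n\ge3$, and $r+1$ for real semidefinite matrices of order $r$. For simple $V$ we prove the following.

- Off an explicit singular set, $\psi_\tau$ is analytic, and its derivatives of all orders $k\ge2$ satisfy dimension-free bounds (Proposition 3.1).
- On each open set meeting the singular set, and for $1\le p<\infty$, we have $\psi_\tau\in W^{s,p}_{\rm loc}$ exactly when $s<2+\nu/p$ (Proposition 3.2). This is the main result.
- After a Gaussian perturbation with standard deviation $\varepsilon$, the worst-case $L^p$ norm of the $k$th derivative, $k\ge3$, is finite exactly when $(k-2)p<\nu$. Its scale is $k!(\varepsilon\sqrt\nu)^{2-k}$, and we also find its rate of blow-up at the threshold (Proposition 3.3).

For the SOCCP we add a stationary point theorem for the class as a whole (Proposition 4.1). Its condition on $F,G$ is much weaker than column monotonicity, but it requires stationarity for several values of $\tau$. It therefore complements the theorems of [5, 13] and does not contain them.

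In Sects. 2 and 3 and in the Appendix, $V$ is simple and $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. For $\mathcal K^n$ this is twice the usual inner product. Products are treated in Remark 3.1. We write $\|D^kf\|$ for the multilinear operator norm of the $k$th derivative. By Banach's theorem [2], it equals $\sup_{\|H\|=1}|D^kf[H,\dots,H]|$. For noninteger $s$, $W^{s,p}$ is the Sobolev–Slobodeckij space. The letter $\Gamma$ denotes a standard Gaussian vector in $V\times V$.

## 2 Preliminaries

Let $e$ be the identity of $V$, let $L_xy=x\circ y$, and let $Q_x=2L_x^2-L_{x^2}$. The symbol $\preceq$ denotes both the order defined by $\mathcal K$ and the semidefinite order of operators. If $r\ge2$, let $d\ge1$ be the common dimension of the off-diagonal Peirce spaces, so that $\nu=2+d(r-1)$. We use the following facts from [10, Chaps. II–IV and VII].

**Property 2.1**

(a) Each $x$ can be written as $\sum_i\theta_ic_i$ with a Jordan frame $\{c_i\}$, and $L_x$ acts as $(\theta_i+\theta_j)/2$ on the Peirce space $V_{ij}$. Hence $\|L_x\|=\max_i|\theta_i|\le\|x\|$ and $L_x^2\preceq L_{x^2}$. If $x\in\mathcal K$, then $L_{x^2}\preceq2L_x^2$. The least eigenvalue of $x$ is the minimum of $\langle x,c\rangle$ over the primitive idempotents $c$.

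(b) For a primitive idempotent $c$, the eigenspaces of $L_c$ give an orthogonal decomposition $V=\mathbb Rc\oplus V_{1/2}\oplus V_0$, with $\dim V_{1/2}=\nu-2$. The space $V_0=V_0(c)$ is a subalgebra, $V_0\circ V_{1/2}\subseteq V_{1/2}$, and $V_{1/2}\circ V_{1/2}\subseteq\mathbb Rc\oplus V_0$.

(c) Each commutator $[L_x,L_y]$ is a derivation, so its exponential is an orthogonal automorphism of $V$. For invertible $x$, the operator $Q_x$ maps $\mathcal K$ onto itself, and $\det(Q_xy)=\det(x)^2\det(y)$.

(d) If $r\ge2$, there is a positive measure $\mathcal R$, the Riesz measure of parameter $d/2$, which is carried by the nonnegative multiples of primitive idempotents and satisfies

$$\int\exp(-\langle x,u\rangle)\,\mathcal R(du)=\det(x)^{-d/2}\qquad(x\in\operatorname{int}\mathcal K).$$

We next separate out the nonsmooth part of $\psi_\tau$, as is done in [5, 8]. Put

$$\sigma=\frac{\sqrt\tau}{2},\qquad \rho=\frac{\sqrt{4-\tau}}2,\qquad \gamma=\frac{\min\{\tau,4-\tau\}}2,\qquad T(x,y)=\big(\sigma(x+y),\rho(x-y)\big).$$

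Then $TT^*=\operatorname{diag}(2\sigma^2I,2\rho^2I)$ lies between $\gamma I$ and $2I$. For $P=(\xi,\eta)\in V\times V$, let

$$w(P)=\xi^2+\eta^2,\qquad z(P)=w(P)^{1/2},\qquad h(P)=\langle z(P),\xi\rangle .$$

Since $w(T(x,y))=(x-y)^2+\tau(x\circ y)$, expanding (2) gives

$$\psi_\tau(x,y)=\tfrac12\|T(x,y)\|^2+\tfrac12\|x+y\|^2-\sigma^{-1}h(T(x,y)). \tag{3}$$

Let $\lambda(P)$ be the least eigenvalue of $z(P)$, and put $\lambda_\tau(x,y)=\lambda(T(x,y))$. For a primitive idempotent $c$,

$$\langle w(P),c\rangle=\langle\xi,c\rangle^2+\langle\eta,c\rangle^2+\tfrac12\|\xi_{1/2}\|^2+\tfrac12\|\eta_{1/2}\|^2, \tag{4}$$

where the subscript denotes the component in $V_{1/2}$. Thus $\lambda$ is a minimum of seminorms bounded by $\|P\|$, and so it is $1$-Lipschitz. Its zero set is the *singular set*

$$\Sigma:=\bigcup_{c\ \text{primitive}}V_0(c)\times V_0(c).$$

Since $T\Sigma=\Sigma$, this is also the zero set of every $\lambda_\tau$.

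## 3 Exact smoothness of the function $\psi_\tau$

We begin with the derivatives off $\Sigma$. The first inequality below is a weak form of an operator inequality used in [11, Proposition 3.4] and [13]. We include its short proof.

**Lemma 3.1** *Let $P=(\xi,\eta)\notin\Sigma$, $z=z(P)$ and $v=L_z^{-1}\xi$. Then, for all $a,b\in V$,*

$$\|L_z^{-1}(\xi\circ a+\eta\circ b)\|\le\sqrt2\,\|(a,b)\|,\qquad |\langle a\circ b,v\rangle|\le\|a\|\,\|b\|.$$

*Proof* Property 2.1(a) gives $L_\xi^2+L_\eta^2\preceq L_{z^2}\preceq2L_z^2$. So the map $u\mapsto(L_\xi L_z^{-1}u,L_\eta L_z^{-1}u)$ has norm at most $\sqrt2$. Its adjoint gives the first inequality.

We claim that $z\pm\xi\in\mathcal K$. Suppose that $z-\xi$ has an eigenvalue $\theta<0$ with primitive idempotent $c$. From $(z-\xi)\circ(z+\xi)=\eta^2$ we get $\theta\langle z+\xi,c\rangle\ge0$. Then $2\langle z,c\rangle\le\theta<0$, which is impossible. The same argument applies to $z+\xi$.

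Now let $\theta$ be an eigenvalue of $v$ with primitive idempotent $c$. Then $\langle\xi,c\rangle=\langle z\circ v,c\rangle=\theta\langle z,c\rangle$, so $|\theta|\le1$. Hence $\|L_v\|\le1$, which is the second inequality. □

**Proposition 3.1** *The function $\psi_\tau$ is real analytic off $\Sigma$. For $(x,y)\notin\Sigma$ and $k\ge2$,*

$$\|D^k\psi_\tau(x,y)\|\le\frac2{\sqrt\tau}\,6^k\,k!\,\lambda_\tau(x,y)^{2-k}. \tag{5}$$

*Its Taylor series at $(x,y)$ converges to it on the open ball of radius $\lambda_\tau(x,y)/6$.*

*Proof* Off $\Sigma$ the operator $L_z$ is invertible, so $z$ is analytic by the implicit function theorem. Fix $P\notin\Sigma$ and a unit vector $H=(a,b)$. Write $\lambda=\lambda(P)$ and $z(P+tH)=z+\sum_{k\ge1}t^k\delta_k$. Squaring and comparing coefficients gives

$$L_z\delta_1=\xi\circ a+\eta\circ b,\qquad 2L_z\delta_2=a^2+b^2-\delta_1^2,\qquad 2L_z\delta_k=-\sum_{i=1}^{k-1}\delta_i\circ\delta_{k-i}\quad(k\ge3).$$

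We use the classical method of majorants. Let $A_1=2$ and $A_k=\frac12\sum_{i=1}^{k-1}A_iA_{k-i}$. Then $A_k$ is twice the $(k-1)$st Catalan number, so $A_k\le2\cdot4^{k-1}$. We have $\|\delta_1\|\le\sqrt2$ by Lemma 3.1, and $\|L_z^{-1}\|=1/\lambda$. Induction gives

$$\|\delta_k\|\le A_k\lambda^{1-k}.$$

Pairing with $\xi$ saves one power of $\lambda$. Indeed, applying the second inequality of Lemma 3.1 to each product in the recursion gives

$$|\langle\delta_k,\xi\rangle|=|\langle L_z\delta_k,v\rangle|\le A_k\lambda^{2-k}\qquad(k\ge2).$$

The coefficient of $t^k$ in $h(P+tH)$ is $\langle\delta_k,\xi\rangle+\langle\delta_{k-1},a\rangle$. Consequently $\|D^kh(P)\|\le4^kk!\,\lambda^{2-k}$.

Now (5) follows from (3), because $4\|T\|\le4\sqrt2<6$. For $k=2$ the quadratic terms add at most $4$, and $4+64/\sigma\le72/\sigma$.

Finally, the ball of radius $\lambda/4$ about $P$ misses $\Sigma$, and the series of $h$ converges on it. By the identity theorem along rays, its sum is $h$. This gives the last assertion. □

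To pass across $\Sigma$ we need two technical lemmas, which are proved in the Appendix. The first bounds the probability of landing near $\Sigma$. Estimates that are uniform in the mean are known for Gaussian matrices with independent entries [4, 15] and for a single Gaussian symmetric matrix [1]. Here we need one for a pair of elements of a Jordan algebra.

**Lemma 3.2** *For every $P_0\in V\times V$ and $t>0$,*

$$\Pr\{\lambda(P_0+\Gamma)\le t\sqrt\nu\}\le(216\,t)^\nu .$$

The second is a normal form of Morse–Bott type. For $u=(u_1,u')\in\mathbb R\times\mathbb R^{\nu-1}$, put $S(u)=u_1\|u\|$.

**Lemma 3.3** *Let $c$ be a primitive idempotent and let $P_0=(\xi_0,\eta_0)\in V_0\times V_0$, with $\xi_0$ invertible in $V_0$ (no condition if $r=1$). There are analytic coordinates $(u,v)\in\mathbb R^\nu\times\mathbb R^{2n-\nu}$ centered at $P_0$ in which $h-S(u)$ is analytic. If $P_0=(e-c,0)$, they can be chosen so that*

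$$Du(P_0)(\xi,\eta)=\big(\langle\xi,c\rangle,\ \langle\eta,c\rangle,\ \eta_{1/2}/\sqrt2\big), \tag{6}$$

*where $V_{1/2}$ is identified isometrically with $\mathbb R^{\nu-2}$.*

We can now prove the main result.

**Proposition 3.2** *Let $V$ be simple, $0<\tau<4$, $1\le p<\infty$ and $s>0$. For every open set $\Omega\subseteq V\times V$ that meets $\Sigma$,*

$$\psi_\tau\in W^{s,p}_{\rm loc}(\Omega)\quad\Longleftrightarrow\quad s<2+\frac\nu p .$$

*At the critical order, $\psi_\tau$ belongs locally to the Besov space $B^{2+\nu/p}_{p,\infty}$.*

*Proof* The constants $C$ in this proof may depend on $V$, $\tau$, $p$ and the ball considered. The Gaussian density is bounded below on bounded sets. Hence Lemma 3.2 gives, for each ball $\mathcal B$,

$$\operatorname{vol}\{P\in\mathcal B:\lambda(P)\le t\}\le Ct^\nu\qquad(t>0). \tag{7}$$

Step (1): the first two derivatives. We first recover the known Lipschitz continuity of the gradient [14], in the form needed later. Suppose that the projection of $\Sigma\cap\mathcal B$ along some direction has measure $m$. Then the $t$-neighborhood of $\Sigma\cap\mathcal B$ has volume at least $2tm$. Since $\lambda$ is $1$-Lipschitz and $\nu\ge2$, (7) forces $m=0$. So almost every line in any given direction misses $\Sigma$.

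Off $\Sigma$ we have $\|Dh(P)\|\le3\|P\|$ by Lemma 3.1, and the Hessian of $\psi_\tau$ is bounded by (5). Integration by parts along lines shows that the classical derivatives of orders one and two are weak derivatives. As $\psi_\tau$ is continuous, it is $C^1$ and

$$\nabla\psi_\tau\ \text{ is Lipschitz with constant at most }144/\sqrt\tau. \tag{8}$$

By (3), it suffices to prove the remaining assertions for $h$.

Step (2): sufficiency. Fix an integer $k>2+\nu/p$. Let $\Delta_H^k$ be the $k$th forward difference, with $\|H\|=t\le1$. By Step (1), $|\Delta_H^kh|\le Ct^2$ everywhere. If $\lambda(P)\ge2kt$, then $\lambda\ge\lambda(P)/2$ on the segment from $P$ to $P+kH$. Proposition 3.1 then gives $|\Delta_H^kh(P)|\le Ct^k\lambda(P)^{2-k}$. Splitting according to the dyadic size of $\lambda$ and using (7), we obtain

$$\int_{\mathcal B}|\Delta_H^kh|^p\le Ct^{2p+\nu}+C\sum_{i\ge0}t^{kp}(2^it)^{(2-k)p+\nu}\le Ct^{2p+\nu}.$$

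This is the characterization by differences of local membership in $B^{2+\nu/p}_{p,\infty}$. That space embeds in $W^{s,p}$ for every $s<2+\nu/p$; see [17, Chaps. 2–3].

Step (3): necessity. The points covered by Lemma 3.3 are dense in $\Sigma$, since one may add a small multiple of $e-c$ to $\xi_0$. Local Sobolev regularity is unchanged by smooth changes of coordinates and by adding smooth functions. So it suffices to show that, for $s\ge2+\nu/p$, the function $(u,v)\mapsto S(u)$ lies in $W^{s,p}(U)$ for no neighborhood $U$ of the origin.

Put $m=2n-\nu$ and $\mathcal Q=(1,2)^\nu\times(0,1)^m$. Let $[\,\cdot\,]$ denote the top-order $W^{s,p}$ seminorm. Since $\nu\ge2$, $S$ is not a polynomial on $\mathcal Q$, so $[S]_{\mathcal Q}>0$. The cubes

$$\mathcal Q_{i,l}=2^{-i}\big(\mathcal Q+(0,l)\big),\qquad i\in\mathbb N,\quad l\in\mathbb Z^m,$$

are pairwise disjoint. For each large $i$, at least $C^{-1}2^{im}$ of them lie in $U$. By homogeneity,

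$$[S]^p_{\mathcal Q_{i,l}}=2^{-i(2p+\nu+m-sp)}[S]_{\mathcal Q}^p .$$

Therefore $[S]_U^p\ge C^{-1}[S]^p_{\mathcal Q}\sum_{i\ge i_0}2^{i(sp-2p-\nu)}=\infty$. □

**Remark 3.1** For $\mathcal K^n$ with $n\ge3$, Proposition 3.2 gives

$$\psi_\tau\in W^{n+1,1}_{\rm loc}\setminus W^{n+2,1}_{\rm loc},\qquad\text{and}\qquad \psi_\tau\in W^{3,p}_{\rm loc}\iff p<n .$$

If $V$ is a direct sum of simple algebras, then $\psi_\tau$ is a sum of functions of separate variables. The threshold on $V\times V$ is then $2+\min_i\nu_i/p$. Sufficiency holds term by term. For necessity, apply Step (3) at a point where only a block with least $\nu_i$ is singular.

The next result is a quantitative version in which no constant depends on the cone.

**Proposition 3.3** *Let $V$ be simple, $k\ge3$, $1\le p<\infty$ and $\varepsilon>0$. Put $q=(k-2)p$ and*

$$M=\sup_{(x,y)\in V\times V}\Big(\mathbb E\,\big\|D^k\psi_\tau\big((x,y)+\varepsilon\Gamma\big)\big\|^p\Big)^{1/p}.$$

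*If $q\ge\nu$, then $M=\infty$. If $q<\nu$, then*

$$C_\tau^{-k}\ \le\ \frac{M}{k!\,(\varepsilon\sqrt\nu)^{2-k}\,\big(\frac{\nu}{\nu-q}\big)^{1/p}}\ \le\ C_\tau^{k},$$

*where $C_\tau$ depends only on $\tau$.*

*Proof* By homogeneity we may take $\varepsilon=1$.

Upper bound. Since $TT^*\succeq\gamma I$, the vector $T\Gamma$ is distributed as $\sqrt\gamma\,\Gamma$ plus an independent Gaussian vector. Conditioning on the latter and applying Lemma 3.2 gives

$$\Pr\{\lambda_\tau((x,y)+\Gamma)\le t\sqrt{\gamma\nu}\}\le(216\,t)^\nu. \tag{9}$$

For $q<\nu$, integration of this tail bound yields

$$\mathbb E\,\lambda_\tau((x,y)+\Gamma)^{-q}\le\Big(\frac{216}{\sqrt{\gamma\nu}}\Big)^q\frac\nu{\nu-q}.$$

The upper bound now follows from (5).

Lower bound. Let $P_0=(e-c,0)$, and let $\Lambda$ be the linear map in (6). Near $P_0$ write $h=S(u)+A$ with $A$ analytic. For bounded $H$ and large $N$,

$$h(NP_0+H)=S\big(Nu(P_0+H/N)\big)+N^2A(P_0+H/N).$$

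As $N\to\infty$, the argument of $S$ tends to $\Lambda H$, together with all its derivatives in $H$. The $k$th derivative of the last term tends to zero because $k\ge3$. Put $U=\Lambda T$. Taking the centers $NT^{-1}P_0$ and using (3), $\sigma\le1$ and Fatou's lemma, we get

$$M^p\ge\mathbb E\|D^k(S\circ U)(\Gamma)\|^p\ge(\gamma/2)^{kp/2}\,\mathbb E\|D^kS(U\Gamma)\|^p. \tag{10}$$

The second inequality holds because $UU^*=\operatorname{diag}(2\sigma^2,2\rho^2,\rho^2I)$ has its diagonal entries in $[\gamma/2,2]$.

If $u'\ne0$, choose a unit vector $\omega\perp u$ with $\omega_1=\|u'\|/\|u\|$. From $S(u+t\omega)=(u_1+t\omega_1)(\|u\|^2+t^2)^{1/2}$ we find

$$D^3S(u)[\omega,\omega,\omega]=3\|u'\|/\|u\|^2.$$

Since $D^3S$ is homogeneous of degree $-1$, differentiating $k-3$ more times in the radial direction gives

$$\|D^kS(u)\|\ge3\,(k-3)!\,\|u'\|\,\|u\|^{1-k}.$$

The vector $U\Gamma$ is distributed as $(UU^*)^{1/2}g$, where $g=(g_1,g')$ is standard Gaussian in $\mathbb R^\nu$. Also $(k-3)!\ge3^{-k}k!$. So (10) gives, with $c_\tau>0$ depending only on $\tau$,

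$$M\ge c_\tau^k\,k!\,\Big(\mathbb E\Big[\frac{\|g'\|^p}{\|g\|^p}\,\|g\|^{-q}\Big]\Big)^{1/p}\ge\tfrac12c_\tau^k\,k!\,\big(\mathbb E\|g\|^{-q}\big)^{1/p}.$$

Here we used the independence of the length and direction of $g$, and the bound $\mathbb E(\|g'\|/\|g\|)\ge\mathbb E(\|g'\|^2/\|g\|^2)\ge\frac12$.

The last expectation is infinite for $q\ge\nu$. For $q<\nu$, let $\hat g$ be standard Gaussian in $\mathbb R^{\nu+2}$. The formula for chi moments and Jensen's inequality give

$$\mathbb E\|g\|^{-q}=\frac\nu{\nu-q}\,\mathbb E\|\hat g\|^{-q}\ge\frac\nu{\nu-q}\,(2\nu)^{-q/2}.$$

This proves the lower bound. □

By (9) and Proposition 3.1, a single perturbation $\varepsilon\Gamma$ of any point has, with probability at least $1-2^{-\nu}$, a Taylor series that represents $\psi_\tau$ on a ball of radius $\varepsilon\sqrt{\gamma\nu}/2600$.

We close the section with consequences for the reformulated problem. Part (c) concerns an expected residual in the sense of [9].

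**Corollary 3.1** *Let $V$ be simple and let $F,G$ be $C^\infty$. For $Z\in V\times V$, put $f_\tau^Z(\zeta)=\psi_\tau((F(\zeta),G(\zeta))+Z)$.*

(a) *For almost every $Z$, we have $f_\tau^Z\in W^{k,p}_{\rm loc}(\mathbb R^n)$ for all integers $k\ge2$ and all $p\in[1,\infty)$ with $(k-2)p<\nu$.*

(b) *If $\mathcal K=\mathcal K^n$ with $n\ge3$, then for almost every $Z$ the function $f_\tau^Z$ is $C^\infty$ outside a locally finite set.*

(c) *If $Z$ is random with a bounded, compactly supported density, then $\mathbb Ef_\tau^Z$ is of class $C^{\nu+1}$.*

*Proof* (a) The map $(\zeta,Z)\mapsto(\zeta,(F(\zeta),G(\zeta))+Z)$ is a diffeomorphism. So $f_\tau^Z(\zeta)$ is in $W^{k,p}_{\rm loc}$ jointly in $(\zeta,Z)$. By Fubini's theorem, almost every slice has the same regularity. It suffices to consider countably many pairs $(k,p)$.

(b) Fix an open ball $\mathcal B\subset\mathbb R^n$. The function $\zeta\mapsto\lambda_\tau((F(\zeta),G(\zeta))+Z)$ is Lipschitz on $\mathcal B$, uniformly in $Z$. Let $N(Z)$ be its number of zeros in $\mathcal B$, and let $m_t(Z)$ be the volume of its $t$-sublevel set in $\mathcal B$. Placing disjoint small balls around any finite set of zeros gives

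$$N(Z)\le C\liminf_{t\downarrow0}t^{-n}m_t(Z).$$

Since $\nu=n$, (9) and Fatou's lemma give $\mathbb EN(\Gamma)<\infty$. Now exhaust $\mathbb R^n$ by balls and use Proposition 3.1.

(c) We have $\psi_\tau\in W^{\nu+1,1}_{\rm loc}$. The convolution of a locally integrable function with a bounded, compactly supported function is continuous. Apply this to the weak derivatives of order at most $\nu+1$, and compose with $(F,G)$. □

## 4 Unconstrained stationary points

In this section $\mathcal K$ is a product of second-order cones in $\mathbb R^n$ with the usual inner product, as in [5]. In each block, $x\circ y=(x^{\rm T}y,\,x_1y_2+y_1x_2)$, and we call $x_2$ the vector part of $x$. We write $\nabla F$ for the transposed Jacobian and consider the condition

$$\ker\big(\nabla F(\zeta)+\nabla G(\zeta)\big)\cap\mathcal K=\{0\}. \tag{11}$$

Column monotonicity of $\nabla F$ and $-\nabla G$ means that $\nabla Fu=\nabla Gv$ implies $u^{\rm T}v\ge0$. Taking $v=-u$ shows that it implies (11). For $G(\zeta)=\zeta$, condition (11) fails only when $\nabla F(\zeta)$ has the eigenvalue $-1$ with an eigenvector in $\mathcal K$.

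Varying $\tau$ during the computation was tried in [12]. The next result shows that, under (11), a spurious stationary point cannot persist as $\tau$ varies.

**Proposition 4.1** *For each product $\mathcal K$ of second-order cones there is an integer $N_{\mathcal K}$ with the following property. If (11) holds at $\zeta$, and $\nabla f_\tau(\zeta)=0$ for more than $N_{\mathcal K}$ values of $\tau\in(0,4)$, then $\zeta$ solves (1).*

*Conversely, if (11) fails at $\zeta$, then constant vectors can be added to $F$ and $G$ so that $\zeta$ is stationary for every $\tau$ and is not a solution.*

*Proof* By (11) and separation, there is a direction $\zeta'$ such that $x'=\nabla F(\zeta)^{\rm T}\zeta'$ and $y'=\nabla G(\zeta)^{\rm T}\zeta'$ satisfy $x'+y'\in\operatorname{int}\mathcal K$. With $x=F(\zeta)$ and $y=G(\zeta)$, put

$$a=x+y,\quad b=x-y,\quad a'=x'+y',\quad b'=x'-y',\quad t=1-\tau/4,$$

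and let $\chi(t)=D\psi_\tau(x,y)[x',y']=\langle\nabla f_\tau(\zeta),\zeta'\rangle$.

Step (1): the form of $\chi$. Let $w=(1-t)a^2+tb^2$ and $z=w^{1/2}$. We use the same letters for the components in one block. A block in which $w$ is invertible contributes to $\chi$ the amount

$$(2-t)\langle a,a'\rangle+t\langle b,b'\rangle-\langle z,a'\rangle-\big\langle L_z^{-1}a,\ (1-t)\,a\circ a'+t\,b\circ b'\big\rangle. \tag{12}$$

Call a block *diagonal* if $a=\sum_ja_jc_j$ and $b^2=\sum_j\beta_jc_j$ in a common Jordan frame. For such a block set

$$\mu_j(t)=(1-t)a_j^2+t\beta_j,\qquad\alpha_j=\langle c_j,a'\rangle>0,\qquad\kappa_j=\langle c_j,b\circ b'\rangle.$$

Its contribution is the sum over $j$ of

$$(2-t)a_j\alpha_j+t\kappa_j-\Big[\alpha_j+\frac{a_j\big((1-t)a_j\alpha_j+t\kappa_j\big)}{\mu_j}\Big]\sqrt{\mu_j}, \tag{13}$$

where terms with $\mu_j\equiv0$ are omitted. To justify the omission, note that $\beta_j=0$ implies $b\circ c_j=0$ and hence $\kappa_j=0$. Replace $a_j=0$ by $\varepsilon>0$. The term (13) is then $O(\varepsilon)$, and $\nabla\psi_\tau$ is continuous.

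In a nondiagonal block, the vector parts of $a$ and $b^2$ are linearly independent. Then $w$ is invertible for $0<t<1$, since otherwise $a$ and $b$ would be multiples of one idempotent by (4). It follows that $\chi$ is analytic on $(0,1)$.

Moreover, $\chi$ is semialgebraic jointly in $(t,x,y,x',y')$. The fibers of a semialgebraic set have a uniformly bounded number of connected components [3]. So either $\chi\equiv0$, or $\chi$ has at most $N_{\mathcal K}$ zeros, where $N_{\mathcal K}$ depends only on $\mathcal K$. From now on assume $\chi\equiv0$.

Step (2): $a\in\mathcal K$. As $t\downarrow0$, the function $\psi_\tau$ tends pointwise to the $C^1$ function $2\|a_-\|^2$, where $a_-$ is the projection of $-a$ onto $\mathcal K$. By (8), applied to each simple summand, the gradients have a common Lipschitz constant for $2\le\tau<4$. Hence the directional derivatives converge too, and

$$0=\lim_{t\downarrow0}\chi(t)=-4\langle a_-,a'\rangle.$$

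Since $a'\in\operatorname{int}\mathcal K$, we get $a_-=0$.

In particular, every $a_j$ is nonnegative, and (13) vanishes whenever $\mu_j$ is constant. Let $J$ be the set of indices, over all diagonal blocks, for which $\mu_j$ is nonconstant.

Step (3): separation of the square roots. Consider a nondiagonal block. Since $a$ is a nonzero element of the cone, the vector part of $a^2$ is a positive multiple of that of $a$. So the vector parts of $a^2$ and $b^2$ are independent.

Write $w=(w_1,w_2)$ and $\varrho(t)=\|w_2(t)\|$. Then $\varrho^2$ is a quadratic polynomial without real zeros. Thus $\varrho$ is analytic on $\mathbb R$ and does not lie in $\mathbb R(t)$. The eigenvalues of $w$ are $\mu_\pm=w_1\pm\varrho$, and its Peirce projections have entries in $\mathbb R(t,\varrho)$. The eigenvalues of $L_z^{-1}$ are

$$\frac{\sqrt{\mu_+}}{\mu_+},\qquad\frac{\sqrt{\mu_-}}{\mu_-},\qquad\frac{\sqrt{\mu_+}-\sqrt{\mu_-}}{\varrho}.$$

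Let $\mathbb F$ be the field generated over $\mathbb R(t)$ by the functions $\varrho$ of all nondiagonal blocks. By (12) and (13),

$$\chi=\ell-\sum_\mu R_\mu\sqrt\mu,\qquad R_\mu\in\mathbb F. \tag{14}$$

Here $\mu$ runs over the $\mu_j$ with $j\in J$ and over all the $\mu_\pm$. The function $\ell$ is affine, with

$$\ell(0)=2\sum_{j\in J}a_j\alpha_j+2\sum_{\text{nondiagonal blocks}}\langle a,a'\rangle. \tag{15}$$

We claim that no $\mu$ in (14) is a square in $\mathbb F$. Each $\mu_j$ with $j\in J$, and each $\mu_-$, is concave and nonconstant on $\mathbb R$ and positive on $(0,1)$. It therefore has a simple real zero. Elements of $\mathbb F$ are meromorphic along $\mathbb R$, so such a function is not a square. Since $\mathbb F$ is Galois over $\mathbb R(t)$, some automorphism sends a given $\varrho$ to $-\varrho$, and hence $\mu_-$ to $\mu_+$. So $\mu_+$ is not a square either.

Adjoin all the $\sqrt\mu$ to $\mathbb F$, inside the field of meromorphic functions on $(0,1)$. Each has minimal polynomial $X^2-\mu$, so its field trace down to $\mathbb F$ is zero. Taking the trace of (14) gives $\ell\equiv0$.

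Step (4): conclusion. Every term in (15) is nonnegative, and a nondiagonal block would contribute a positive term. So all blocks are diagonal, and $a_j=0$ for $j\in J$. Now (13) reduces to

$$0=\chi(t)=-\sqrt t\sum_{j\in J}\alpha_j\sqrt{\beta_j},$$

where each $\beta_j$ is positive. Hence $J$ is empty. Therefore $w=a^2$, $z=a$ and $\phi_\tau(x,y)=0$, so $\zeta$ solves (1).

For the converse, let $v\ne0$ lie in the intersection in (11). Add constants so that $F(\zeta)=G(\zeta)=-v$. Then $\zeta$ is not a solution. For $v\in\operatorname{int}\mathcal K$, formula (12) gives

$$\nabla_x\psi_\tau(-v,-v)=\nabla_y\psi_\tau(-v,-v)=-\tfrac12(2+\sqrt\tau)^2v,$$

and this extends to all $v\in\mathcal K$ by continuity. Hence $\nabla f_\tau(\zeta)=0$ for every $\tau$. □

Under (11) alone, one value of $\tau$ is not enough. For example, the scalar problem with $F(\zeta)=-2\zeta-1$ and $G(\zeta)=\zeta$ satisfies (11) and has no solution. Yet each $f_\tau$ is coercive and so has a stationary point.

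## 5 Conclusions

On an irreducible symmetric cone, the critical Sobolev order of $\psi_\tau$ in $L^p$, $1\le p<\infty$, is $2+2n/(rp)$ for every $\tau\in(0,4)$. The same number $2n/r$ governs the worst-case size of the higher derivatives under Gaussian perturbation. For the SOCCP, condition (11) rules out spurious points that are stationary for the whole class, and no weaker condition on the Jacobians at the point alone does so. We have not determined the least value of $N_{\mathcal K}$, or whether Proposition 4.1 holds for cones of higher rank.

## Appendix: Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2* If $r=1$, then $\lambda$ is the norm on $\mathbb R^2$, and the probability is at most $t^2$. So assume $r\ge2$. We may also assume $s:=t^2\le1$. Put

$$j=\nu-1,\qquad w=w(P_0+\Gamma),\qquad B=w(P_0)+\nu e.$$

Let $0\le\mu_1\le\dots\le\mu_r$ be the eigenvalues of $Q_{B^{-1/2}}w$. Since $w\succeq\mu_1B\succeq\mu_1\nu e$, it suffices to bound $\Pr\{\mu_1\le s\}$. Write $\mathbb E'$ for the expectation when $\Gamma$ has covariance $(1+1/r)I$ instead of $I$.

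Step (1): a bound in one direction. Let $u=\theta c$, with $c$ primitive and $\theta\ge0$. By (4), under $\mathbb E'$ the quantity $\langle w,c\rangle$ is a sum of squares of $2j$ independent Gaussian variables. Their variances lie in $[\frac12,\frac32]$, and their squared means sum to $A=\langle w(P_0),c\rangle$.

For a Gaussian variable $X$ with mean $m$ and variance $v$, the expectation of $\exp(-\theta X^2)$ is

$$(1+2\theta v)^{-1/2}\exp\big(-\theta m^2/(1+2\theta v)\big).$$

With $y=\theta A/(1+\theta)$, it follows that $\mathbb E'\exp(-\langle w,u\rangle)\le(1+\theta)^{-j}\exp(-y/3)$. Since $\langle B,u\rangle=\theta(A+\nu)$ and $y+\nu\le3\nu\exp(y/(3\nu))$, we get

$$\langle B,u\rangle^j\,\mathbb E'\exp(-\langle w,u\rangle)\le(y+\nu)^j\exp(-y/3)\le(3\nu)^j. \tag{16}$$

Step (2): integration over directions. By Properties 2.1(c) and (d),

$$\det(B)^{-d/2}\prod_{i=1}^r(\mu_i+s)^{-d/2}=\int\exp(-\langle w+sB,u\rangle)\,\mathcal R(du).$$

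Apply $(-\partial_s)^j$ and then $\mathbb E'$. By (16) and Tonelli's theorem, the right-hand side becomes at most $(3\nu)^j\det(sB)^{-d/2}$.

On the left, all terms of the Leibniz expansion are nonnegative. We keep the one in which every derivative falls on the first factor. Its coefficient satisfies

$$\prod_{i=0}^{j-1}(d/2+i)\ge\frac{j!}{2^j}\ge\Big(\frac\nu6\Big)^j,$$

because $(j+1)^j/j!=\prod_{i=1}^j(1+1/i)^i\le3^j$. The factors $\det(B)^{-d/2}$ cancel, and we obtain

$$\mathbb E'\Big[(\mu_1+s)^{-j}\prod_{i=1}^r(\mu_i+s)^{-d/2}\Big]\le18^j\,s^{-rd/2}. \tag{17}$$

Step (3): removal of the other eigenvalues. We have $w\preceq2w(P_0)+2w(\Gamma)$ and $B^{-1}\preceq e/\nu$. Therefore

$$\sum_i\mu_i=\langle w,B^{-1}\rangle\le2r+2\|\Gamma\|^2/\nu .$$

Put $Y=\|\Gamma\|^2/(r\nu)$. The arithmetic–geometric mean inequality and $5+4Y\le6\exp(2Y/3)$ give

$$\prod_{i=2}^r(\mu_i+s)^{d/2}\le(5+4Y)^{(\nu-2)/2}\le6^{\nu/2}\exp\Big(\frac{\|\Gamma\|^2}{3r}\Big).$$

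Hence the density of the standard Gaussian law with respect to the law used in $\mathbb E'$ satisfies

$$\Big(1+\frac1r\Big)^{r\nu/2}\exp\Big(-\frac{\|\Gamma\|^2}{2(r+1)}\Big)\le3^{\nu/2}\exp\Big(-\frac{\|\Gamma\|^2}{3r}\Big)\le18^{\nu/2}\prod_{i=2}^r(\mu_i+s)^{-d/2}.$$

On the event $\mu_1\le s$ we have $\mu_1+s\le2s$. Combining this with (17) yields

$$\Pr\{\mu_1\le s\}\le18^{\nu/2+j}\,(2s)^{j+d/2}\,s^{-rd/2}.$$

The exponent of $s$ is $\nu-1-(\nu-2)/2=\nu/2$. The constant is at most $36^{3\nu/2}=216^\nu$. □

*Proof of Lemma 3.3* Take $(\alpha,\beta,a,a')\in\mathbb R^2\times V_0\times V_0$ near $(0,0,\xi_0,\eta_0)$. On $V_{1/2}$ define the self-adjoint operators

$$X=\alpha I+2L_a,\qquad Y=\beta I+2L_{a'}.$$

At the base point, the eigenvalues of $X$ are eigenvalues of $\xi_0$ in $V_0$, by Property 2.1(a). So $X$ is invertible nearby, and we put $R=X^{-1}Y$. For small $b,b'\in V_{1/2}$, define

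$$\xi=\alpha c-Rb+a,\qquad\eta=\beta c+b+a',\qquad E=\exp\big(4[L_{b'},L_c]\big),$$

and $\Theta(\alpha,\beta,a,a',b,b')=(E\xi,E\eta)$.

We first check that $\Theta$ is a local analytic diffeomorphism onto a neighborhood of $P_0$. For $a\in V_0$ we have $4[L_{b'},L_c]a=-2\,a\circ b'$. So at the base point, the derivative of $\Theta$ is the identity on the components in $\mathbb Rc$ and $V_0$. On $V_{1/2}\times V_{1/2}$ it is

$$(b,b')\mapsto(-Rb-Xb',\ b-Yb'). \tag{18}$$

If this vanishes, then $b=Yb'$ and $(X^2+Y^2)b'=0$. Hence $b'=b=0$. The dimensions agree, so the inverse function theorem applies.

Since $E$ is an orthogonal automorphism, $h(E\xi,E\eta)=h(\xi,\eta)$. By Property 2.1(b), the $V_{1/2}$-component of $\xi^2+\eta^2$ is $-XRb+Yb=0$. Together with (4), this gives

$$\xi^2+\eta^2=\mu c+w',\qquad\mu=\alpha^2+\beta^2+\tfrac12\|Rb\|^2+\tfrac12\|b\|^2,$$

where $w'\in V_0$ depends analytically on the variables. At the base point, $w'=\xi_0^2+\eta_0^2$ is positive definite in $V_0$. Its square root in $V_0$ is therefore analytic, and

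$$h=\alpha\sqrt\mu+\langle (w')^{1/2},a\rangle .$$

Now take as coordinates

$$u=\Big(\alpha,\ \beta,\ \big[\tfrac12(I+R^*R)\big]^{1/2}b\Big),\qquad v=(a-\xi_0,\ a'-\eta_0,\ b').$$

This is an analytic change of variables, since $R$ does not depend on $b$. We have $\mu=\|u\|^2$, so $h-S(u)$ is analytic. If $P_0=(e-c,0)$, then $Y=R=0$ at the base point, and (18) gives (6). □
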